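# Exponential slowdown by simplified Newton steps in the largest step algorithm with a relaxed safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplified largest step algorithm of Gonzaga and Bonnans for monotone linear complementarity problems takes up to $p$ Newton steps with each factorization. It has a centering safeguard, triggered when a trial proximity lies in $[0.42,1]$, and under strict complementarity it converges with Q-order $p+1$.

We show that the additional steps can be very harmful if the safeguard is omitted, or if $0.42$ is replaced by any number above $0.45$. On a linear program with four variables and ten inequalities there is then an open set of initial points from which the algorithm with $p=1$ divides the duality gap by $2^L$ in $\mathrm O(\log L)$ factorizations, while every $p\ge2$ needs $\Omega(\sqrt L)$. From a suitable point of this set, every $p\geq 2$ needs $\Theta(L/\log L)$. Without the safeguard this is exactly the worst case: we prove the bound $\mathrm O(L/\log L)$ for every fixed $p$ and every fixed monotone problem with interior points and a strictly complementary solution.

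*Keywords:* Linear complementarity problem; Primal-dual interior-point algorithm; Simplified Newton method; Rate of convergence; Lower bounds

## 1. Introduction

We consider the problem of finding $(x,s)\in\mathbb R^{2n}$ with

$$
\text{(P)}\qquad xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0,
$$

where $xs$ is the componentwise product. The matrices $Q,R\in\mathbb R^{n\times n}$ are assumed to form a monotone pair: $Qu+Rv=0$ implies $u^{\mathrm T}v\ge0$. The optimality conditions of linear and convex quadratic programs have this form.

The largest step algorithm lowers the target on the central path as far as possible, subject to the Newton iterate staying in a Euclidean neighborhood of the path. Its superlinear convergence under strict complementarity follows from McShane [8] and Bonnans and Gonzaga [2]. Gonzaga [4] obtained quadratic convergence by adding a safeguard that occasionally inserts a centering step. He also showed that the usual techniques cannot establish this rate for the original method.

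A factorization costs much more than a solve, and so it is natural to use it for several steps. Fast local convergence of such methods was proved by Gonzaga and Tapia [6], Mehrotra [10], and Wright and Zhang [14]. Gonzaga and Bonnans [5] let each exact step of the safeguarded largest step algorithm be followed by $p-1$ simplified steps, which keep the old Jacobian, and obtained Q-order $p+1$ for the duality gap. Potra [13] added the Q-superlinear convergence of the iterates.

Every accepted simplified step reduces the gap and ends in the same neighborhood. One might therefore expect these steps to be at worst useless, whatever the safeguard.

In this paper we show that they can increase the number of factorizations exponentially, once the threshold of the safeguard in [5] is raised from $0.42$ to any value above $0.45$. With the same problem and the same initial point, the count for $L$ bits of accuracy goes from $\Theta(\log L)$ for $p=1$ to $\Theta(L/\log L)$ for every $p\ge2$. We also prove that, with no safeguard, the dependence on $L$ is never worse than this.

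Earlier negative results have other causes. The linear rate found by Monteiro and Wright [12] comes from the failure of strict complementarity. The lower bounds of Allamigeon et al. [1] and Zong et al. [15] use families of problems with winding central paths. Ek and Forsgren [3] observed numerically that approximate Jacobians can force short steps. Our example is one strictly complementary linear program, and all steps are full steps.

Two ideas are borrowed. Studying an interior method through its limiting dynamics on the boundary goes back to Megiddo and Shub [9]. The upper bound rests on the summability of the centering parameters, which was used for exact Newton steps in [2].

**Conventions.** Products and quotients of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. For positive quantities, $f\approx g$ means $f=\mathrm O(g)$ and $g=\mathrm O(f)$. Arithmetic is exact. The number $L$ measures the accuracy required on a fixed problem.

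## 2. The simplified largest step algorithm

Let $F=\{(x,s)\ge0\mid Qx+Rs=b\}$. The proximity of a triplet $w=(x,s,\mu)$ with $\mu>0$ is

$$
\delta(w)=\|xs/\mu-e\| .
$$

For a radius $\alpha\in(0,1/2]$ we use the neighborhood

$$
\mathcal N=\{w\mid (x,s)\in F,\ \mu>0,\ \delta(w)\le\alpha\}.
$$

**Assumption 1.** $F$ contains a strictly positive pair.

**Assumption 2.** (P) has a solution with $x+s>0$.

**The step.** Let $w_\flat,w\in\mathcal N$ with $\mu\le\mu_\flat$, and let $\gamma\in(0,1]$. We write $w(\gamma)=(x+u,s+v,\gamma\mu)$, where $(u,v)$ is the unique solution of

$$
s_\flat u+x_\flat v=\gamma\mu e-xs,\qquad Qu+Rv=0. \tag{1}
$$

The step is *exact* if $w=w_\flat$, and *simplified* otherwise. The point $w(1)$ is the result of a centering step. For an exact step, [5, Lemma 4.2] gives

$$
\delta(w(1))\le\frac{\delta(w)^2}{\sqrt8\,(1-\delta(w))}\le\frac{\alpha}{\sqrt8}. \tag{2}
$$

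**Algorithm 2.1.** Data: $w^0\in\mathcal N$, an integer $p\ge1$, a threshold $\chi\in(0,\infty]$. Master iteration $k=0,1,\dots$ is as follows.

1. Set $w:=w^k$ and $w_\flat:=w^k$.
2. *Safeguard.* If $\chi\le\delta(w(0.1))\le1$, replace both $w$ and $w_\flat$ by $w(1)$.
3. For $j=0,\dots,p-1$:
   - if $\delta(w(1))\ge\alpha$, go to 4;
   - let $\gamma_j$ be the largest $\gamma\in(0,1)$ with $\delta(w(\gamma))=\alpha$, and set $w:=w(\gamma_j)$.
4. Set $w^{k+1}:=w$.

**Remarks.** The algorithm of [5] has $\alpha=0.5$ and $\chi=0.42$. The choice $\chi=\infty$ removes the safeguard. A master iteration in which the safeguard is not triggered uses one factorization. By (2), the step $j=0$ is never refused.

The iterates stay in $\mathcal N$. Indeed, suppose that $\delta(w(1))<\alpha$ and that both members of a pair $(x_i+u_i,s_i+v_i)$ of $w(1)$ are negative. Then

$$
(s_\flat u+x_\flat v)_i<-(s_\flat x+x_\flat s)_i\le-\sqrt{\mu\mu_\flat}\le-\mu,
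$$

contrary to (1). So $w(1)$ is positive, and by continuity so is $w(\gamma)$ for $\gamma\in[\gamma_j,1]$. If no root $\gamma_j$ exists, then letting $\gamma\to0$ gives a solution of (P), and the algorithm stops.

Our main result is the following. We write $w^k=(x^k,s^k,\mu_k)$.

**Theorem 2.2.** *There is a problem* (E) *with $n=10$, arising from a linear program with integer data and satisfying Assumptions 1 and 2, with the following property. For every $\alpha\in(0,1/2]$ and $\chi\in(0.9\alpha,\infty]$ there are a set $U\subset\mathcal N$, open in $F\times(0,\infty)$, and a point $\hat w\in U$ such that, as $k\to\infty$:*

(i) *If $p=1$ and $w^0\in U$, then $\mu_{k+1}\approx\mu_k^2$.*

(ii) *If $p\ge2$ and $w^0\in U$, then the sequence $(w^k)$ is infinite and independent of $p$, and $\log(1/\mu_k)=\mathrm O(k^2)$.*

(iii) *If $p\ge2$ and $w^0=\hat w$, then $\mu_{k+1}/\mu_k\approx k^{-4}$, and hence $\log(1/\mu_k)=4k\log k+\mathrm O(k)$.*

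The second theorem shows that, without the safeguard, the order $k\log k$ in (iii) is the lowest possible.

**Theorem 2.3.** *Let* (P) *satisfy Assumptions 1 and 2, and let $\alpha\in(0,1/2]$, $p\ge1$, $\chi=\infty$. For every infinite sequence generated by Algorithm 2.1 there is a constant $C$ such that $\mu_k\le\mu_0(C/k)^k$ for all $k\ge1$.*

The numbers of master iterations needed to reach $\mu_k\le2^{-L}\mu_0$ are thus as follows.

| Parameters | Problem and initial point | Master iterations |
|---|---|---|
| $\alpha=0.5$, $\chi=0.42$, any $p$ | any, by [5] | $\mathrm O(\log L)$ |
| $\chi>0.9\alpha$, $p=1$ | (E), $w^0\in U$ | $\Theta(\log L)$ |
| $\chi>0.9\alpha$, $p\ge2$ | (E), $w^0\in U$ | $\Omega(\sqrt L)$ |
| $\chi>0.9\alpha$, $p\ge2$ | (E), $w^0=\hat w$ | $\Theta(L/\log L)$ |
| $\chi=\infty$, any $p$ | any | $\mathrm O(L/\log L)$ |

The points of $U$ lie close to the boundary of $\mathcal N$. We do not claim the rate (iii) on an open set, and we do not treat thresholds in $(0.42,0.45]$ for $\alpha=0.5$.

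The proofs follow this outline.

- In the example, an exact step multiplies two dual errors by small factors. For $p=1$ these errors die out, and this leaves room in $\mathcal N$ for very large steps.
- A simplified step, taken as far as $\mathcal N$ allows, almost restores both errors. The next exact step then meets the boundary of $\mathcal N$ too early.
- When the two errors are restored at nearly equal rates, the steplengths decay slowly. A shooting argument selects a sequence on which they decay like $k^{-2}$.
- On any problem, the exact step moves the large variables towards the center of the optimal face by an amount of order $\gamma_0$, up to errors $\mathrm O(\mu)$. The simplified steps cannot cancel this progress, so the values $\gamma_0$ are summable.

## 3. Analysis of the simplified Newton step on an example

**The problem.** Define

$$
a^0=(1,-1),\qquad a^1=\tfrac7{10}(-4,-1,5),\qquad a^2=\tfrac79(-2,3,-1),
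$$

and consider the linear program

$$
\text{minimize } t_3\quad\text{subject to}\quad e+t_ia^i\ge0\ \ (i=0,1,2),\qquad 1+t_3\ge0,\qquad t_3\ge0 .
$$

Rescaling $t_1$ and $t_2$ makes the data integer. The optimality conditions form a problem (E) with four independent blocks.

- In block $i=0,1,2$, the slacks are $x=e+t_ia^i$ and the multipliers satisfy $s\perp a^i$.
- In block 3, $x=e+Js$, where $J(s_1,s_2)=(s_2,-s_1)$. Here $s_2=t_3$, and $s_1,x_2$ are the multipliers.

Feasible directions satisfy $u^{\mathrm T}v=0$. The choice $t_0=t_1=t_2=0$, $s=e/2$ gives a positive feasible pair, and $(x,s)=(e,0)$ is a strictly complementary solution.

**Coordinates.** Put $h^1=-a^2$ and $h^2=-a^1$. For $i=1,2$, the vectors $e,a^i,h^i$ form an orthogonal basis of $\mathbb R^3$, and

$$
a^ih^i=a^i-h^i=\tfrac{49}{90}(-8,3,5). \tag{3}
$$

Let $A_i=\|a^i\|^2$ and $H_i=\|h^i\|^2$. Then $A_2/A_1=100/243$.

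A triplet satisfying the linear equations of (E) will be called *normalized* if $s=\mu e$ in block 0 and $s=\mu(e+\theta_ih^i)$ in block $i=1,2$. By (3), in the latter blocks

$$
xs/\mu-e=t_i(1+\theta_i)a^i+(1-t_i)\theta_ih^i .
$$

With $y=(t_1,t_2,\theta_1,\theta_2)$, it follows that

$$
\delta(w)^2=\ell+f(y)+\Pi, \tag{4}
$$

where $\ell=2t_0^2$ and $\Pi$ are the contributions of blocks 0 and 3, and

$$
f(y)=\sum_{i=1}^2f_i(t_i,\theta_i),\qquad f_i(t,\theta)=A_it^2(1+\theta)^2+H_i(1-t)^2\theta^2 .
$$

We shall use the functions

$$
M(t,\theta)=\frac{1-t}{1-t+\theta},\qquad r(t,\theta)=\frac{t}{1-t+\theta}.
$$

**Lemma 3.1.** *The point $w_\sharp=w(\gamma)$ is always normalized. Suppose that $w_\flat$ and $w$ are normalized too, and consider one of the blocks $0,1,2$, with all $\theta$'s read as zero in block 0. Let $|t_\flat|,|\theta_\flat|<1/2$ and $t=t_\flat(1-d)$. Then $t_\sharp=t_\flat(1-d_\sharp)$, where*

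$$
\theta_\sharp=-r\Big[\theta_\flat+\frac d\gamma(\theta-\theta_\flat)\Big],\qquad
d_\sharp=d+\frac{\mu}{\mu_\flat}M\Big[\gamma-d\Big(1+\frac{\theta}{1-t_\flat}\Big)\Big], \tag{5}
$$

*and $M,r$ are evaluated at $(t_\flat,\theta_\flat)$.*

**Proof.** The first equation of (1) can be written as

$$
x_\flat s_\sharp-\gamma\mu e=(x_\flat-x)s+(x-x_\sharp)s_\flat .
$$

Sum the components in one of the blocks $0,1,2$. Since $s,s_\flat,s_\sharp\perp a$, we get $e^{\mathrm T}(s_\sharp-\gamma\mu e)=0$. Thus $w_\sharp$ is normalized.

Let $\nu=\mu/\mu_\flat$. By (3), $a(e+\theta h)=(1+\theta)a-\theta h$. Comparing the coefficients of $a$ and $h$, we see that the equation holds if

$$
\begin{aligned}
\gamma\nu(1+\theta_\sharp)&=d\nu(1+\theta)+(d_\sharp-d)(1+\theta_\flat),\\
\gamma\nu\,\theta_\sharp&=-\frac{t_\flat}{1-t_\flat}\big[d\nu\theta+(d_\sharp-d)\theta_\flat\big].
\end{aligned}
$$

Subtraction gives $d_\sharp$, and substitution in the second equation gives $\theta_\sharp$. The solution of (1) is unique, which completes the proof. □

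In particular, an exact step acts by

$$
(t,\theta)\mapsto\big(t(1-M\gamma),\,-r\theta\big),\qquad \ell\mapsto\ell(1-\gamma)^2. \tag{6}
$$

Block 3 prevents finite termination. It is negligible unless $\gamma$ is very small.

**Lemma 3.2.** *For small $\mu_\flat$, the contribution of block 3 to $\delta(w(\gamma))^2$ is*

$$
\Pi(\gamma)=\mu_\flat^2\,\pi(\gamma)/\gamma^2,
$$

*where $\pi$ is a polynomial of degree at most four with uniformly bounded coefficients. For an exact step, $\pi(0)\approx1$.*

**Proof.** In this block $x_1\ge1$, so $s_1\le1.5\mu$ and $x_2=1+\mathrm O(\mu)$. Hence $s\approx\mu$ and $x=e+\mathrm O(\mu)$, and likewise for $w_\flat$. Since $u=Jv$, equation (1) reads $(I+\mathrm O(\mu_\flat))v=\gamma\mu e-xs$. So $u$ and $v$ are affine in $\gamma$, with coefficients $\mathrm O(\mu)$. The first claim follows from

$$
x_\sharp s_\sharp-\gamma\mu e=(s-s_\flat)u+(x-x_\flat)v+uv .
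$$

For $w=w_\flat$ and $\gamma=0$, the right-hand side is $v_1v_2(1,-1)$, with $-v\approx\mu$. This gives the second claim. □

**A critical point.** Write $M_i,r_i$ for $M,r$ at $(t_i,\theta_i)$, and set

$$
c_i=M_ir_i,\qquad m_i=M_i\Big(1-\frac{r_i\theta_i}{1-t_i}\Big),\qquad M_0=m_0=1 .
$$

The dynamics will be described by three functions of $y$:

$$
z=\theta_2,\qquad K=(1+r_2)\Big(1-\frac{c_2}{c_1}\Big),\qquad G=\sum_{i=1}^2f_i(t_i,-r_i\theta_i)-f(y).
$$

Here $G$ is the change in $f$ caused by an exact step with $\gamma\to0$. The function $K$ compares the rates at which a simplified step restores $\theta_1$ and $\theta_2$.

We shall work near a point $y^*$ where $z=K=G=0$. With all functions evaluated at $y^*$, and sums over $i=1,2$, define the constants

$$
c=c_1=c_2,\qquad B_i=\partial_\theta f_i(t_i,-r_i\theta_i),
$$

$$
W=2(\alpha^2-f)+\sum M_it_i\,\partial_tf_i(t_i,\theta_i),\qquad
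W_c=2(\alpha^2-f)+\sum M_it_i\,\partial_tf_i(t_i,-r_i\theta_i),
$$

and, for $\rho\ge0$, the vector

$$
Y(\rho)=\Big(M_1t_1\rho,\ M_2t_2\rho,\ \frac{B_2+W\rho}{B_1},\ 1\Big).
$$

**Lemma 3.3.** *Fix $\alpha\in(0,1/2]$ and $\chi>0.9\alpha$. For every sufficiently small $\varepsilon\in(0,0.1)$ there is a point $y^*=(\varepsilon,t^*,\theta^*,0)$, with $t^*>0>\theta^*$ and $K=G=0$, that has the following properties.*

(a) *The box $\mathcal B=\{y\mid |t_i|,|\theta_i|\le2\varepsilon\}$ contains $(\varepsilon,t^*,3\theta^*,0)$ in its interior. On $\mathcal B$,*

$$
|r_i|\le\tfrac14,\quad 0<M_i<2,\quad 0.81\alpha^2+f<\min(\alpha,\chi)^2,\quad 4\varepsilon\big(|\partial_tf_1|+|\partial_tf_2|\big)\le\alpha^2 .
$$

(b) *At $y^*$ the numbers $c,B_1,B_2,W,W_c$ and $\partial_tf_i(t_i,-r_i\theta_i)$ are positive, and $m_i>2c$ for $i=0,1,2$. Moreover, $\partial f/\partial\theta_1=-B_1$ and $\partial f/\partial\theta_2=B_2$.*

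(c) *There are $\rho^*>0$ and $\lambda\in[-\frac12,\frac12]$ such that for all $\rho\in[0,2\rho^*]$,*

$$
\|Y(\rho)\|\le1.5,\qquad 1.15\le\nabla K(y^*)^{\mathrm T}Y(\rho)\le1.2,\qquad
\nabla G(y^*)^{\mathrm T}Y(\rho)=W_c(1-\lambda)(\rho-\rho^*).
$$

**Proof.** In this proof $\mathrm O(\cdot)$ refers to $\varepsilon\to0$. Let $\Lambda=A_1\varepsilon^2+H_1(1-\varepsilon)^2$. For $t_1=\varepsilon$ and $z=0$,

$$
G=-(1+r_1)\,\theta_1\big[2A_1\varepsilon^2+\Lambda(1-r_1)\theta_1\big].
$$

By the implicit function theorem, the bracket vanishes at a point

$$
\theta^*=-2(A_1/H_1)\,\varepsilon^2(1+\mathrm O(\varepsilon)).
$$

For $z=0$ we have $c_2=t_2/(1-t_2)$, so $K=0$ at $t^*=c_1/(1+c_1)$. Both $c$ and $t^*$ equal $\varepsilon+\mathrm O(\varepsilon^2)$. Consequently

$$
B_i=2A_i\varepsilon^2(1+\mathrm O(\varepsilon)),\qquad W,\,W_c=2\alpha^2+\mathrm O(\varepsilon^2),\qquad m_i=1+\mathrm O(\varepsilon),
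$$

and $\partial_tf_i(t_i,-r_i\theta_i)=2A_i\varepsilon(1+\mathrm O(\varepsilon))$. The quadratic $f_1(\varepsilon,\cdot)$ has equal values at $\theta^*$ and $-r_1\theta^*$, and hence opposite slopes. This proves (b).

On $\mathcal B$ we have $f=\mathrm O(\varepsilon^2)$, while $r_i$, $M_i-1$ and $\partial_tf_i$ are $\mathrm O(\varepsilon)$. This proves (a).

For (c), note that $\partial(r_i\theta_i)/\partial\theta_i=c_i$ and $c_i=t_i(1-t_i)/(1-t_i+\theta_i)^2$. At $y^*$ we obtain

$$
\frac{\partial G}{\partial\theta_1}=(1-c)B_1,\qquad \frac{\partial G}{\partial\theta_2}=-(1+c)B_2,\qquad t_i\frac{\partial G}{\partial t_i}=\mathrm O(\varepsilon^2),
$$

$$
\frac{\partial K}{\partial\theta_1}=-2+\mathrm O(\varepsilon),\qquad \frac{\partial K}{\partial\theta_2}=2+\mathrm O(\varepsilon),\qquad t_i\frac{\partial K}{\partial t_i}=\mathrm O(1).
$$

Hence

$$
\nabla G^{\mathrm T}Y(\rho)=\big[(1-c)W+\mathrm O(\varepsilon^2)\big]\rho-2cB_2 .
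$$

Write the bracket as $W_c(1-\lambda)$. Then $\lambda=\mathrm O(\varepsilon)$, and $\rho^*=2cB_2/(W_c(1-\lambda))$ is positive and $\mathrm O(\varepsilon^3)$. For $\rho\le2\rho^*$,

$$
Y(\rho)=\big(\mathrm O(\varepsilon^4),\ \mathrm O(\varepsilon^4),\ \tfrac{100}{243}+\mathrm O(\varepsilon),\ 1\big),\qquad
\nabla K^{\mathrm T}Y(\rho)=\tfrac{286}{243}+\mathrm O(\varepsilon).
$$

Since $286/243=1.176\ldots$, the proof is complete. □

## 4. Slow and fast sequences

This section proves Theorem 2.2. We fix $\alpha$, $\chi$, and a value of $\varepsilon$ for which Lemma 3.3 holds. Constants may now depend on these three numbers.

**A trapping region.** For $K,z>0$ define

$$
S=Kz,\qquad \rho=\frac{G}{W_cS}.
$$

Given $\eta>0$, let $\mathcal T$ be the set of normalized points $w\in\mathcal N$ with $K>0$, $z>0$ and

$$
\|y-y^*\|+2z<\eta,\qquad |\rho-\rho^*|<\rho^*/2,\qquad \mu<S^3,\qquad \ell+f(y)>\alpha^2-S^3. \tag{7}
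$$

The symbol $\mathrm o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly on $\mathcal T$. A prime marks values after a master iteration, and $\Delta$ marks the increments.

**Lemma 4.1.** *Let $\eta$ be sufficiently small, and consider a master iteration with $p\ge2$ starting at a point of $\mathcal T$.*

(a) *The safeguard is not triggered, and exactly two steps are taken, with $\gamma_0\approx\gamma_1\approx S$.*

(b) *The new point belongs to $\mathcal T$, and*

$$
\Delta z=-S(1+\mathrm o(1)),\qquad 1.1\le\frac{\Delta K}{\Delta z}\le1.3,\qquad S'=S(1+\mathrm o(1)).
$$

(c) *Under small perturbations of the starting point within $\mathcal N$, normalized or not, all tests have the same outcome, and the results of both steps change continuously.*

**Proof.** Unprimed quantities refer to the starting point $w_\flat$. By Lemma 3.2 and (7), in every step of the iteration

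$$
\Pi(\gamma)=\mathrm O(S^4)\quad\text{and}\quad \gamma\,\frac{d\Pi}{d\gamma}=\mathrm O(S^4)\qquad\text{whenever }\gamma=\Omega(S). \tag{8}
$$

*The exact step.* By (6), $\delta(w(\gamma))^2=\Phi(\gamma)+\Pi(\gamma)$, where

$$
\Phi(\gamma)=\ell(1-\gamma)^2+\sum f_i\big(t_i(1-M_i\gamma),-r_i\theta_i\big)
$$

is a convex quadratic. Lemma 3.3(a) bounds $\Phi$ on $[0.1,1]$ by a constant smaller than $\min(\alpha,\chi)^2$. In particular, the safeguard is not triggered. Also,

$$
\Phi(0)=\ell+f+G=\alpha^2+W_c\rho S+\mathrm O(S^3),\qquad \frac{d\Phi}{d\gamma}(0)=-W_c+\mathrm o(1).
$$

Fix $\omega\in(0,1)$ and put $\gamma^\pm=(1\pm\omega)\rho S$. Then

$$
\Phi(\gamma^\pm)=\alpha^2\mp\omega W_c\rho S+\mathrm o(1)S .
$$

By convexity and (8), for small $\eta$ the proximity is below $\alpha$ on $[\gamma^+,1]$ and above $\alpha$ at $\gamma^-$. Since $\omega$ is arbitrary,

$$
\gamma_0=(\rho+\mathrm o(1))S,\qquad \Phi(\gamma_0)=\alpha^2+\mathrm O(S^4). \tag{9}
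$$

The root is simple, because the derivative of $\Phi+\Pi$ there is $-W_c+\mathrm o(1)$.

*The first simplified step.* Apply (5) with $d=M_i\gamma_0$, $\theta=-r_i\theta_i$ and $\mu/\mu_\flat=\gamma_0$. In terms of $\tau=\gamma_0/\gamma$, the trial point is given by

$$
\theta_i(\tau)=\theta_i+(1+r_i)(\tau c_i-1)\theta_i,\qquad d_i(\tau)=M_i\gamma_0(1+\gamma-m_i\gamma_0). \tag{10}
$$

We examine $\tau\in[\gamma_0,2/c]$; the left end corresponds to $\gamma=1$. In this range $|\theta_i(\tau)|\le3|\theta_i|$, so the trial points lie in $\mathcal B$. We pass from the result of the exact step to the trial point in three stages.

First change only the $\theta$'s. The change in $f$ is a quadratic in $\tau$ that vanishes at $\tau=0$. Its coefficients depend continuously on $(y,\gamma_0)$. At $(y^*,0)$ it is strictly convex, and it also vanishes at $\tau=1/c$, because $G(y^*)=0$. The change is therefore $\tau[\kappa(c\tau-1)+\mathrm o(1)]$ for a constant $\kappa>0$.

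Next increase each $d_i$ by $M_i\gamma_0\gamma$. By the mean value theorem, $\ell+f$ changes by $-\widetilde W\gamma_0\gamma$ with $\widetilde W$ bounded. We have $\widetilde W>0$: by Lemma 3.3(a), block 0 contributes at least $1.5\alpha^2$ to $\widetilde W$, and blocks 1 and 2 contribute at most $\alpha^2$ in absolute value.

Finally, the remaining change in $d_i$ is $\mathrm O(\gamma_0^2)$. Its effect, and the terms $\mathrm O(S^4)$ in (8) and (9), are $\tau\,\mathrm o(1)$ because $\tau\ge\gamma_0$. Altogether,

$$
\delta(w(\gamma))^2-\alpha^2=\tau\big[\kappa(c\tau-1)+\mathrm o(1)\big]-\widetilde W\gamma_0\gamma .
$$

For fixed $\omega\in(0,1)$ and small $\eta$, this is negative for $\gamma_0\le\tau\le(1-\omega)/c$ and positive at $\tau=(1+\omega)/c$. So the step is accepted, with

$$
\tau=1/c+\mathrm o(1),\qquad\gamma_1=(c+\mathrm o(1))\gamma_0 . \tag{11}
$$

By (8) and (10), the derivative of $\delta^2$ with respect to $\tau$ at the root is $\kappa+\mathrm o(1)$. This root is also simple.

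*The new point.* By (10) and (11),

$$
\Delta t_i=-M_it_i\gamma_0+\mathrm O(\gamma_0^2),\qquad \Delta\ell=-2\ell\gamma_0+\mathrm O(\gamma_0^2),\qquad \Delta\theta_i=\mathrm o(1).
$$

Since $\theta_1$ is bounded away from zero, (10) gives $\tau c_1-1=\mathrm O(|\Delta\theta_1|)$. From the identity

$$
\tau c_2-1=\frac{c_2}{c_1}(\tau c_1-1)-\Big(1-\frac{c_2}{c_1}\Big)
$$

we then obtain

$$
\Delta z=-S+\mathrm O(z|\Delta\theta_1|). \tag{12}
$$

The quantity $\ell+f$ equals $\alpha^2+\mathrm O(S^3)$ both before and after the two steps. The mean value theorem and Lemma 3.3(b) give

$$
-(W+\mathrm o(1))\gamma_0-(B_1+\mathrm o(1))\Delta\theta_1+(B_2+\mathrm o(1))\Delta z=\mathrm O(S^3).
$$

Substitute (9) and (12), and solve for $\Delta\theta_1$. As $z=\mathrm o(1)$, the four increments combine into

$$
\Delta y=-S\,\big(Y(\rho)+\mathrm o(1)\big). \tag{13}
$$

The estimates for $\Delta z$ and $\Delta K/\Delta z$ now follow from Lemma 3.3(c). They imply $z'=z(1+\mathrm O(K))>0$ and $K'=K(1+\mathrm O(z))>0$, whence $S'=S(1+\mathrm o(1))$.

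We check the four conditions (7) at the new point. The first is preserved because $\|\Delta y\|\le-2\Delta z$. The second holds because (13) and Lemma 3.3(c) give

$$
\rho'-\rho^*=\lambda(\rho-\rho^*)+\mathrm o(1).
$$

The last two follow from $\mu'=\gamma_0\gamma_1\mu=\mathrm O(S^5)$ and $\ell'+f(y')=\alpha^2+\mathrm O(S^4)$.

*The third step is refused.* If $p\ge3$, the algorithm next computes a centering step. Apply (5) with $\gamma=1$, $d=d_i(\tau)$ and $\mu/\mu_\flat=\gamma_0\gamma_1$. Using (11), we get

$$
d_{\sharp i}=M_i\gamma_0-M_i\gamma_0^2\big(m_i-2c+\mathrm o(1)\big),\qquad
\theta_{\sharp i}=-r_i\theta_i-r_i\,d_i(\tau)\,\Delta\theta_i .
$$

Compare this point with the result of the exact step. We have $m_i>2c$, and $\Delta\theta_i<0$ by (13). So in blocks 1 and 2 both coordinates $t$ and $\theta$ are larger, and by Lemma 3.3(b) so is $f$. The contribution of block 0 is larger by $2\ell\gamma_0^2(1-2c+\mathrm o(1))\approx S^2$. By (9),

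$$
\delta(w(1))^2\ge\alpha^2+\Omega(S^2)-\mathrm O(S^4)>\alpha^2,
$$

and the master iteration ends. This proves (a) and (b).

Every test was decided by a strict inequality. Each steplength $\gamma_j$ is a simple root, and the proximity is below $\alpha$ on $(\gamma_j,1]$. Since the solution of (1) depends smoothly on the data, (c) follows. □

From now on $\eta$ is so small that the terms $\mathrm o(1)$ in Lemma 4.1(b), and $K$ itself, are below $0.1$ in absolute value.

**Lemma 4.2.** *Let $p\ge2$. Every sequence starting in $\mathcal T$ satisfies $\log(1/\mu_k)=\mathrm O(k^2)$. There is a point $\hat w\in\mathcal T$, with $\delta(\hat w)<\alpha$, whose sequence satisfies $\mu_{k+1}/\mu_k\approx k^{-4}$.*

**Proof.** By Lemma 4.1, $\mu_{k+1}/\mu_k\approx S_k^2$ and $S_k\ge2^{-k}S_0$. This gives the first claim.

For the second we construct a curve of initial points. At $y^*$ we have $\partial G/\partial t_2=0$, $\partial G/\partial\theta_1\ne0$ and $\partial K/\partial t_2\ne0$. Hence $(t_1,z,K,G)$ are local coordinates near $y^*$. Fix a small $z>0$. For $X\in[1,2]$, define $y$ by

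$$
t_1=\varepsilon,\qquad K=Xz,\qquad G=W_c\rho^*Kz .
$$

Put $\mu=S^3/2$, choose $t_0>0$ so that $\ell+f=\alpha^2-S^3/2$, and let block 3 be exactly central. This is a continuous curve in $\mathcal T$, on which $\delta<\alpha$.

By Lemma 4.1(b), along every sequence $K_k-z_k$ decreases strictly and $K_k-2z_k$ increases strictly. Define

$$
I_-=\{X\mid K_k<z_k\text{ for some }k\},\qquad I_+=\{X\mid K_k>2z_k\text{ for some }k\}.
$$

These sets are open in $[1,2]$ by Lemma 4.1(c). They are disjoint, since each inequality persists once it holds. Taking $k=1$ shows that $1\in I_-$ and $2\in I_+$. As $[1,2]$ is connected, some $X$ belongs to neither set. Let $\hat w$ be the corresponding point.

Its sequence satisfies $z_k\le K_k\le2z_k$ for all $k$. Therefore

$$
\frac1{z_{k+1}}-\frac1{z_k}=\frac{-\Delta z_k}{z_kz_{k+1}}\in[\tfrac12,3].
$$

So $z_k\approx1/k$ and $S_k\approx k^{-2}$, which completes the proof. □

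**The algorithm without simplified steps.** Let $\bar\theta=-r_1\theta^*>0$, with $r_1$ evaluated at $y^*$, and let $\bar y=(\varepsilon,t^*,\bar\theta,0)$. Given $\bar\eta>0$, denote by $\mathcal V$ the set of normalized points of $\mathcal N$ with $\|y-\bar y\|<\bar\eta$ and $\mu<\bar\eta$.

**Lemma 4.3.** *If $\bar\eta$ is sufficiently small and $p=1$, then every sequence starting in $\mathcal V$ satisfies $\mu_{k+1}\approx\mu_k^2$.*

**Proof.** By (6) and Lemma 3.3(a), an exact step with any $\gamma\in(0,1]$ does not increase $\ell$ or $|t_i|$, and it divides $|\theta_i|$ by at least four. All iterates and trial points thus remain in $\mathcal B$. As in Lemma 4.1, the safeguard is never triggered.

For $|t|\le\varepsilon$ and $|\theta|\le\bar\theta/4$,

$$
f_1(t,\theta)\le A_1\varepsilon^2(1+\bar\theta)^2+\tfrac1{16}H_1(1+\varepsilon)^2\bar\theta^2\le f_1(\varepsilon,\bar\theta)-\tfrac12H_1\bar\theta^2 .
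$$

Also, $f_2(t,0)\le f_2(t^*,0)$ for $|t|\le t^*$. The initial point has $\ell+f\le\alpha^2$. By continuity, for small $\bar\eta$ every trial point of every iteration satisfies

$$
\ell+f\le\alpha^2-\tfrac14H_1\bar\theta^2 .
$$

By Lemma 3.2, $\Pi(\gamma)\to\infty$ as $\gamma\to0$, so the steplength exists. By (4),

$$
\tfrac14H_1\bar\theta^2\le\mu_k^2\,\pi(\gamma_0)/\gamma_0^2\le\alpha^2 .
$$

The left inequality gives $\gamma_0=\mathrm O(\mu_k)$. Then $\pi(\gamma_0)\approx1$, and the right inequality gives $\gamma_0=\Omega(\mu_k)$. □

**Proof of Theorem 2.2.** Choose $\bar\eta$ as in Lemma 4.3. By (6) and (9), we may take $\eta$ so small that the exact step maps $\mathcal T$ into $\mathcal V$. Let $\hat w$ be given by Lemma 4.2, and let $U$ be a small open neighborhood of $\hat w$ in $F\times(0,\infty)$. Then $U\subset\mathcal N$, because $\delta(\hat w)<\alpha$.

By Lemma 3.1, steps from points of $U$ give normalized points. Among the normalized points of $\mathcal N$, the sets $\mathcal V$ and $\mathcal T$ are defined by strict inequalities. So, by Lemma 4.1(c), if $U$ is small enough and $w^0\in U$, then $w^1\in\mathcal V$ for $p=1$, and $w^1$ is the same point of $\mathcal T$ for all $p\ge2$. Statement (i) follows from Lemma 4.3. Statements (ii) and (iii) follow from Lemmas 4.1 and 4.2. □

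**Remark.** For $\alpha=0.5$ and small $\varepsilon$, the points of $\mathcal T$ have $\delta(w(0.1))$ close to $0.45$. The safeguard of [5] is therefore triggered on them, and this is how that algorithm avoids the slow sequences.

## 5. The worst rate without the safeguard

We now prove Theorem 2.3 for a general problem (P). As in [5, Section 3], exchange $x_i$ and $s_i$ where necessary, so that the central path $(x_\mu,s_\mu)$ ends at $(x^*,0)$ with $x^*>0$. After the scaling $(x,s)\mapsto(x/x^*,x^*s)$ we may assume $x^*=e$. Neither change affects the algorithm.

We use the following known results. They hold uniformly for $w\in\mathcal N$ with $\mu\le\mu_0$.

**Fact 5.1.**

(a) *$x\approx1$, $s\approx\mu$, and $x_\mu=e+\mathrm O(\mu)$* ([11]; see [5, (1) and (2)]).

(b) *Every feasible $s$ is orthogonal to $Z=\ker Q$* ([2]; see [5, proof of Lemma 3.1]).

(c) *$\|s/s_\mu-e\|\le\sqrt2\,\big(1-\sqrt{1-\sqrt2\,\delta(w)}\big)<0.649$* ([5, Lemma 4.3]).

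(d) *For an exact step with $w(1)=(x_c,s_c,\mu)$* ([5, Lemma 5.1]),

$$
\delta(w(\gamma))\le\gamma\,\delta(w(1))+(1-\gamma)\|xs_c/\mu-e\|+\mathrm O(\mu)/\gamma .
$$

Put $u_c=x_c-x$. Equation (1) gives $xs_c-\mu e=-su_c$. By (2) and Fact 5.1(d), the exact steplength satisfies

$$
\alpha\le\gamma_0\frac{\alpha}{\sqrt8}+(1-\gamma_0)\Big\|\frac{su_c}{\mu}\Big\|+\frac{\mathrm O(\mu)}{\gamma_0}. \tag{14}
$$

**Lemma 5.2.** *For small $\mu$, the exact steplength satisfies $\gamma_0<1/9$.*

**Proof.** Let $\sigma=xs/\mu$ and $\tilde u=u_c/x$, so that $su_c/\mu=\sigma\tilde u$. By (1) and monotonicity,

$$
\tilde u^{\mathrm T}(\sigma\tilde u)\le\tilde u^{\mathrm T}(e-\sigma)\le\alpha\|\tilde u\|.
$$

Let $\sigma_-$ and $\sigma_+$ be the smallest and largest components of $\sigma$. If they differ, then $\|\sigma-e\|\le1/2$ gives

$$
(\sigma_+-\sigma_-)^2\le\tfrac12-(\sigma_++\sigma_--2)^2\le\tfrac17(\sigma_++\sigma_-)^2 .
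$$

In either case the Kantorovich inequality yields

$$
\tilde u^{\mathrm T}(\sigma\tilde u)\ge\frac{2\sqrt{\sigma_-\sigma_+}}{\sigma_-+\sigma_+}\,\|\tilde u\|\,\|\sigma\tilde u\|\ge\sqrt{6/7}\,\|\tilde u\|\,\|\sigma\tilde u\|.
$$

Thus $\|su_c/\mu\|\le\sqrt{7/6}\,\alpha$. If $\gamma_0\ge1/9$, then the right-hand side of (14) is at most

$$
\Big(\frac1{9\sqrt8}+\frac89\sqrt{\frac76}\Big)\alpha+\mathrm O(\mu)\le0.9994\,\alpha+\mathrm O(\mu),
$$

which is impossible for small $\mu$. □

**Projection on the optimal face.** Let $P$ be the orthogonal projection onto $Z$. By Fact 5.1(a) and (b), $e=\lim s_\mu/\mu$ is orthogonal to $Z$. With each $w\in\mathcal N$ we associate the vector $\xi=Px$ and the symmetric operator

$$
\Sigma:Z\to Z,\qquad \Sigma h=P(sh)/\mu .
$$

Since $Q(x-e)=-Rs$, we have

$$
x=e+\xi+\mathrm O(\mu). \tag{15}
$$

**Lemma 5.3.** *Let $w_\flat,w\in\mathcal N$, with $\mu_\flat$ and $\mu$ small. Then $T=\Sigma_\flat^{-1}\Sigma$ is well defined, and $\|T\|,\|T^{-1}\|\le3$. For $h\in Z$ and $0\le\nu\le1/9$,*

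$$
\|\nu Th-h/5\|\le(1/5-\nu/4)\|h\|, \tag{16}
$$

$$
2h^{\mathrm T}Th-\nu\|Th\|^2\ge\|h\|\,\|Th\|. \tag{17}
$$

**Proof.** By Fact 5.1, the vector $\zeta=s/\mu-e$ is orthogonal to $Z$, and $\|\zeta\|\le0.65$ for small $\mu$. For a unit vector $h\in Z$,

$$
h^{\mathrm T}(\Sigma-I)h=\zeta^{\mathrm T}h^2=\zeta^{\mathrm T}\Big(h^2-\big(\textstyle\sum h_i^3\big)h\Big).
$$

The squared norm of the last factor is

$$
\sum h_i^4-\Big(\sum h_i^3\Big)^2=\sum_{i<j}h_i^2h_j^2(h_i-h_j)^2\le2\sum h_i^4(1-h_i^2)\le\tfrac12 .
$$

Hence $\|\Sigma-I\|\le\beta:=0.65/\sqrt2<1/2$, and the same holds for $\Sigma_\flat$. This proves the bounds on $T$ and $T^{-1}$.

From $\Sigma_\flat Th=\Sigma h$ we get $\|Th-h\|\le\beta(\|h\|+\|Th\|)$. Squaring, and using $1-2\beta^2>0.57$, we obtain

$$
2h^{\mathrm T}Th\ge0.57\big(\|h\|^2+\|Th\|^2\big).
$$

Since $\nu<0.114$, it follows that $\|\nu Th-h/5\|^2\le(0.04-0.114\nu)\|h\|^2$, which implies (16). The left-hand side of (17) is at least $0.57\|h\|^2+0.45\|Th\|^2$. This implies (17), because $4\cdot0.57\cdot0.45>1$. □

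The next lemma is the central point: the simplified steps cannot cancel the progress of the exact step.

**Lemma 5.4.** *Let $D_k=\|Px^k\|$, and let $\gamma_{0,k}$ be the exact steplength in master iteration $k$. There are constants $C_1,C_2$ such that, for small $\mu_k$,*

$$
\gamma_{0,k}\le C_1(D_k-D_{k+1})+C_2\mu_k .
$$

**Proof.** Drop the index $k$, so that $\mu=\mu_k$ and $D=D_k$. Number the points of the master iteration by $j=0,\dots,q$, where $1\le q\le p$. Let point $j$ have parameter $\nu_j\mu$, vector $\xi_j$ and operator $\Sigma_j$, and put $T_j=\Sigma_0^{-1}\Sigma_j$. Then $\nu_0=1$, $\nu_1=\gamma_0$, and $\nu_j<1/9$ for $j\ge1$ by Lemma 5.2.

Apply $P$ to the first equation of (1) and divide by $\mu$. Using (15), $Pe=0$ and $Ps=0$, we obtain

$$
\Sigma_0(\xi_{j+1}-\xi_j)+(\nu_{j+1}\Sigma_{j+1}-\nu_j\Sigma_j)\xi_0+\nu_j\Sigma_j\xi_j=\mathrm O(\mu). \tag{18}
$$

Define $\psi_j=\xi_j+\nu_jT_j\xi_0-\xi_0/5$. Then (18) becomes

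$$
\psi_{j+1}=\psi_j-\nu_jT_j\xi_j+\mathrm O(\mu),\qquad\text{and in particular}\qquad \psi_1=0.8\,\xi_0+\mathrm O(\mu).
$$

Let $j\ge1$. By (16),

$$
\|\psi_j-\xi_j\|\le(0.2-\nu_j/4)D. \tag{19}
$$

Together with (17), this gives

$$
\|\psi_j-\nu_jT_j\xi_j\|^2\le\|\psi_j\|^2-\nu_j\|T_j\xi_j\|\,\big(\|\xi_j\|-0.4D\big). \tag{20}
$$

If $\|\xi_j\|\ge0.4D$, then (20) shows that $\|\psi_j-\nu_jT_j\xi_j\|\le\|\psi_j\|$. Otherwise, (17) gives $\|\xi_j-\nu_jT_j\xi_j\|\le\|\xi_j\|$, and (19) gives $\|\psi_j-\nu_jT_j\xi_j\|\le0.6D$. In both cases

$$
\|\psi_{j+1}\|\le\max\{\|\psi_j\|,\,0.6D\}+\mathrm O(\mu). \tag{21}
$$

By (19) and (21), we always have

$$
\|\xi_q\|\le D+\mathrm O(\mu). \tag{22}
$$

Equation (18) also applies to the exact centering step, with $j=0$ and $\nu_1=1$. It shows that $u_c=\mathrm O(D+\mu)$. So there is a constant $\bar D>0$ such that $\|su_c/\mu\|\le\alpha/2$ whenever $D\le\bar D$ and $\mu$ is small. In that case (14) gives $\gamma_0=\mathrm O(\mu)$.

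Suppose now that $D>\bar D$. We claim that

$$
\|\xi_q\|\le(1-0.01\gamma_0)D+\mathrm O(\mu). \tag{23}
$$

For $q=1$ this follows from (19). Let $q\ge2$. For small $\mu$ we have $\|\psi_1\|\le D$ and $\|\xi_1\|\ge0.55D$, and hence $\|T_1\xi_1\|\ge0.18D$. By (20),

$$
\|\psi_2\|\le(0.8-0.01\gamma_0)D+\mathrm O(\mu).
$$

By (21), the same bound holds for $\psi_q$. Then (19) proves (23).

Take $C_1=100/\bar D$ and $C_2$ large. The lemma follows from (23) when $D>\bar D$, and from (22) and $\gamma_0=\mathrm O(\mu)$ when $D\le\bar D$. □

**Proof of Theorem 2.3.** The standard short step estimate (see [7] and the proof of [5, Lemma 4.2]) bounds the proximity after an exact step by

$$
\frac{\big(\alpha+(1-\gamma)\sqrt n\big)^2}{\sqrt8\,(1-\alpha)\gamma}.
$$

So $\gamma_{0,k}$ is bounded away from one, and $\sum\mu_k<\infty$. Summing the inequality of Lemma 5.4 over all large $k$ gives $C:=\sum_k\gamma_{0,k}<\infty$. Since $\mu_{k+1}\le\gamma_{0,k}\mu_k$, the arithmetic–geometric mean inequality yields

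$$
\mu_k\le\mu_0\prod_{i<k}\gamma_{0,i}\le\mu_0\,(C/k)^k . \qquad\square
$$
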